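\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\renewcommand{\Re}{\mathop{\rm Re}}
\renewcommand{\Im}{\mathop{\rm Im}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cV}{{\cal V}}

\begin{document}

\title{On the complex eigenvalues of the Wigner reaction matrix of a lossy chaotic cavity in the three Dyson classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Absorption moves the eigenvalues of the Wigner reaction matrix into the complex plane. Fyodorov derived their mean density for broken time-reversal invariance in the $\sigma$-model approximation, and left the orthogonal and symplectic cases open. We find the density in all three Dyson classes, with proofs, for any fixed number of channels with arbitrary couplings and any energy in the bulk. The cavity is a Gaussian random matrix of size $N\to\infty$ with uniform absorption of the order of the level spacing. It may also be connected through finitely many modes to an independent passive medium of the same symmetry. For these systems the unitary case proves Fyodorov's formula. In the orthogonal case the result differs, already for two equivalent channels, from what a direct transfer of his analytic continuation rule would give.
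\end{abstract}

\section{\small Introduction}

Let waves enter a chaotic cavity through $M$ channels. In the Heidelberg description \cite{VWZ,FS26} the closed cavity is an $N\times N$ matrix $H$ from the GOE, GUE or GSE, with Dyson index $\beta=1,2,4$. We normalize it so that the limiting density of levels is $\nu=\frac1{2\pi}\sqrt{4-E^2}$, and fix $|E|<2$. The mean level spacing is $\Delta=1/(\nu N)$. Uniform losses shift the energy to $E+i\alpha$, and we keep $y=2\pi\alpha/\Delta>0$ fixed as $N\to\infty$.

We also allow the cavity to communicate through $L\ge0$ modes with a further medium, for instance a lossy wall or an absorbing sample of the Anderson model. Such a medium enters through its self-energy $\Sigma$, and the Wigner reaction matrix is
\begin{equation}\label{K}
{\bf K}_N=W^\dagger\frac{1}{E+i\alpha-H-V\Sigma V^\dagger}\,W .
\end{equation}
Here $W$ and $V$ are fixed $N\times M$ and $N\times L$ matrices with real, complex or quaternion entries, according to $\beta$. They satisfy $W^\dagger W={\rm diag}(\gamma_1,\dots,\gamma_M)>0$, $V^\dagger V=1$ and $V^\dagger W=0$. Call a complex matrix \emph{of class $\beta$} if it is symmetric ($\beta=1$), arbitrary ($\beta=2$) or self-dual ($\beta=4$). The matrix $\Sigma$ is any random $L\times L$ matrix of class $\beta$, independent of $H$, with $\Im\Sigma=(\Sigma-\Sigma^\dagger)/2i\le0$. The numbers $M,L,\gamma_c$ and the law of $\Sigma$ do not depend on $N$. For $\beta=4$ all sizes are quaternionic, and Kramers pairs of eigenvalues or singular values are counted once, also in determinants.

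Our object is the mean density of the eigenvalues $u_c-iv_c$ of \eqref{K},
\begin{equation}\label{rho}
\rho_M(u,v)=\lim_{N\to\infty}\Big\langle\sum_{c=1}^M\delta(u-u_c)\,\delta(v-v_c)\Big\rangle ,
\end{equation}
where the limit is a weak limit of measures. For $M=1$ this is the distribution of the complex impedance of the cavity, found in \cite{FS04,SSF} and measured in microwave experiments, see \cite{Hem}. For several channels much is known about the singular values of the scattering matrix \cite{SS,Grabsch}. The density \eqref{rho} was considered by Fyodorov \cite{F}. For $\beta=2$ he expressed it through the order parameter function (OPF) of the nonlinear $\sigma$-model, by analytic continuation of a two-point function. His formulas are written for $E=0$, and for $M$ equivalent or two inequivalent channels. The cases $\beta=1,4$ were left for future work. The review \cite{FS26} indicates, with reference to \cite{F}, that the functional structure of the density is the same in all classes, but we know of no derivation for $\beta=1,4$ and $M>1$.

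Here we compute \eqref{rho} for the model \eqref{K} in all three classes. The answer is the Theorem of Section \ref{sec:final}. The density is the Laplacian of a twofold ($\beta=2$) or threefold ($\beta=1,4$) integral of the OPF times one factor for each channel. The weight in the integral is the usual radial weight of the $\sigma$-model \cite{Efetov}, but the non-compact variables run along the line $1+i\mathbb R$ instead of $[1,\infty)$. No supersymmetry is used in the proof. The formula of \cite{F} is proposed for every system that has a $\sigma$-model description; our theorem concerns the systems \eqref{K}, for which the OPF can be defined exactly.

Several ideas come from earlier work. Vertical contours with the orthogonal weight, and their reduction to real integrals, appear in the supersymmetric calculation of the resonance density by Sommers, Fyodorov and Titov \cite{SFT}. We pass to circular ensembles through Brouwer's Lorentzian ensemble \cite{Brouwer}. The finite-size problem that results was solved for $\beta=2$ by Wei and Fyodorov \cite{WF}; we include that case because it shares its proof with $\beta=4$. Counting eigenvalues together with eigenvectors by the Kac--Rice formula is the approach of \cite{FKR}; see \cite{AFS} for the density of Gaussian complex symmetric matrices.

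\section{\small Derivation of the results}

\subsection{\small Outline of the method}

We use $m$ compact variables $\lambda_a\in[-1,1]$ and $m'$ variables $\mu_b=1+ip_b$, $p_b\in\mathbb R$, with the following weights:
\[
\begin{array}{c|c|c|c}
\beta&(m,m')&w(\lambda)&\tilde w(\mu)\\ \hline
1&(1,2)&1-\lambda^2&|\mu_1-\mu_2|\big/\big(8\pi\sqrt{1-\mu_1^2}\sqrt{1-\mu_2^2}\big)\\
2&(1,1)&1&1/(2\pi)\\
4&(2,1)&|\lambda_1-\lambda_2|\big/\sqrt{(1-\lambda_1^2)(1-\lambda_2^2)}&(\mu^2-1)/(16\pi)
\end{array}
\]
All roots are principal. Define a complex measure and a channel factor by
\begin{equation}\label{measure}
d\Omega_\beta=\frac{w(\lambda)\,\tilde w(\mu)}{\prod_{a,b}(\mu_b-\lambda_a)^2}\prod_a d\lambda_a\prod_b dp_b,
\qquad
f(h)=\frac{\prod_a(1+h\lambda_a)}{\prod_b(1+h\mu_b)^{\beta/2}} .
\end{equation}
Everything rests on the following exact identity.

\begin{proposition}
Let $U$ belong to the circular ensemble of size $n$ and index $\beta\in\{1,2,4\}$. Let $r$ be any matrix of class $\beta$, with squared singular values $R_j$, and put $h_j=(1-R_j)/(1+R_j)$. Then
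\begin{equation}\label{jensen}
\av{\log|\det(1-rU)|^2}=\int(F-1)\,d\Omega_\beta,\qquad F=\prod_{j}f(h_j).
\end{equation}
\end{proposition}

One may think of $r$ as a set of mirrors closing a cavity, absorbing if $h_j>0$ and amplifying if $h_j<0$. In Section \ref{sec:final} the logarithmic potential of the eigenvalues of ${\bf K}$ will take the form \eqref{jensen}, with $M$ amplifying mirrors. Call the left side of \eqref{jensen} $\Phi$ and the right side $\Psi$. We first collect some general facts.

\medskip\noindent\emph{Convergence.}
Put $d=\sum_a(1-\lambda_a)+\sum_b|p_b|$. For $-1+\delta\le h\le1$ one has $|f|\le e^{C|h|}$ and $|\nabla_{\lambda,p}f|\le C|h|$, and $f=1$ at $d=0$. Hence
\begin{equation}\label{bound}
|F-1|\le C_\delta\min(1,d)\qquad\text{if all }h_j\ge-1+\delta\text{ and }\sum_j|h_j|\le1/\delta,
\end{equation}
with $C_\delta$ independent of $n$. The function $\min(1,d)$ is integrable against $|d\Omega_\beta|$. Indeed the density decays like $p_b^{-2}$ at infinity. For $\beta=1$, with $\epsilon=1-\lambda$, a local majorant is a multiple of
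\begin{equation}\label{major}
\frac{\epsilon\,d^2\,|p_1p_2|^{-1/2}}{(\epsilon^2+p_1^2)(\epsilon^2+p_2^2)}
\le\frac{3}{|p_1p_2|^{1/2}}\sum_{b}\frac{\epsilon}{\epsilon^2+p_b^2},
\end{equation}
which is integrable. For $\beta=4$ exchange the roles of $\epsilon$ and $p$, and for $\beta=2$ the majorant is $1/d$. So $\Psi$ is continuous on $(-1,1]^n$. It is analytic in $x=-1/h_j>1$, because the bounds persist for nearby complex $x$.

\medskip\noindent\emph{Reductions.}
The law of $U$ is invariant under multiplication by a phase. Jensen's formula therefore gives
\begin{equation}\label{logplus}
\Phi(r)=\Big\langle\sum_j\log^+|\zeta_j|^2\Big\rangle,
\end{equation}
where $\zeta_j$ are the eigenvalues of $rU$. Thus $\Phi$ is continuous and nonnegative, and it vanishes on contractions. By the singular value decomposition within class $\beta$, it depends only on the $R_j$.

Next, $\Phi(1\oplus r)=\Phi(r)$. To see this, split off one channel, labelled $0$, from a circular matrix of size $n+1$. The matrix $U_{11}+U_{10}(1-U_{00})^{-1}U_{01}$ is unitary of class $\beta$ and inherits the invariance that defines the circular ensemble, while $\av{\log|1-U_{00}|}=0$. Since also $f(0)=1$, it suffices to prove \eqref{jensen} for $n\ge20$. By continuity we may take $r$ diagonal, with distinct positive entries different from $1$. We write $g_j=1/h_j$, so that $|g_j|>1$.

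\medskip\noindent\emph{Two tools.}
The first is a known moment formula. If $U'$ is circular of size $k$, and $Z$ is of class $\beta$ with singular values $z_j$, then
\begin{equation}\label{dual}
\av{|\det(Z-U')|^{2m}}=\frac{\int w\prod_{a}\prod_{j}\big[(1+\lambda_a)z_j^2+1-\lambda_a\big]\,d\lambda}{\int w\prod_a(1-\lambda_a)^k\,d\lambda}.
\end{equation}
Indeed, by \cite{FK} the left side is the Jack hypergeometric function ${}_2F_1^{(2/\beta)}(-m,-m;c;z^2)$ with $c=1+\beta(k-1)/2$. By Kaneko's integral \cite{Kaneko} the right side is
$\prod_j(1-z_j^2)^m\,{}_2F_1^{(2/\beta)}(-m,c+m;c;z^2/(z^2-1))$. The two agree by Pfaff's transformation \cite[Ch.~13]{Forrester}.

The second is the Kac--Rice formula. Let vectors $\ba,\bb$ depend on as many parameters as there are independent equations in $U\ba=\bb$. The mean density of solutions is the density of $U\ba$ at $\bb$, times the conditional mean of the Jacobian given $U\ba=\bb$. This is the coarea formula applied to the two projections of the manifold of pairs ($U$, solution). The density of $U\ba$ contains $\delta(|\bb|^2-|\ba|^2)$, which in both of our applications is a measure on a smooth hypersurface in parameter space.

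\subsection{\small Computations for unitary and symplectic symmetry}\label{sec:even}

Here $m=\beta/2$. If all $h_j\ge0$, then $\Phi=0$, and $\Psi=0$ follows by closing the $\mu$-contour to the right at fixed $\lambda$. We use induction on the number of negative $h_j$. Label the channels $0,1,\dots,\ell$, write $r=r_0\oplus r'$ with $R_0>1$, and put $x=-g_0>1$. By continuity at $R_0=1$, it is enough to show that $\Phi$ and $\Psi$ have the same derivative $\partial/\partial\log R_0=-\frac12(x^2-1)\partial_x$.

The reflection amplitude in channel $0$ is the scalar $s=U_{00}+U_{01}r'(1-U_{11}r')^{-1}U_{10}$. Its phase is uniform, and $\det(1-rU)=(1-r_0s)\det(1-U_{11}r')$. Hence
\begin{equation}\label{slope}
\frac{\partial\Phi}{\partial\log R_0}={\rm Prob}(|s|\ge1)+T_+(x),\qquad
T_+(x)={\rm Prob}\Big(|s|<1,\ \frac{1+|s|^2}{1-|s|^2}>x\Big).
\end{equation}

\medskip\noindent\emph{The law of $s$.}
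Put $e=1$ for $m=1$ and $e=(1,0)^T$ for $m=2$. Almost surely the system
\[
U\ba=\bb,\qquad \ba=(e,\ba'),\quad\bb=(se,\bb'),\quad \ba'=r'\bb',
\]
has one solution $(s,\bb')\in\mathbb C^{1+m\ell}$, and its first entry is the amplitude above. Let $\cN=|\ba|^2$. For $m=1$ the vector $U\ba$ is uniform on a sphere, and the Jacobian is $|\det(1-U_{11}r')|^2$.

For $m=2$ let $J$ be the symplectic unit. Then $U\ba$ is uniform on a sphere in the hyperplane $\{{\bf x}:\ba^TJ{\bf x}=0\}$, which also contains $\bb$. Dropping the second coordinate divides volumes in this hyperplane by $\cN$, so the Jacobian is $\cN|\det(1-U_{11}r')|^4$. In both cases $s$ has a density proportional to
\begin{equation}\label{KR2}
\int d\bb'\,\cN^{\,m-1-m\ell}\,\delta(|\bb|^2-|\ba|^2)\av{|\det(1-U_{11}r')|^{2m}\ \big|\ U\ba=\bb}.
\end{equation}
All omitted constants depend only on $m$ and $\ell$.

Let $m=1$, and let $\mathsf A,\mathsf B$ be the orthogonal projections of $0\oplus\mathbb C^\ell$ to $\ba^\perp$ and $\bb^\perp$. Thus $\mathsf A^\dagger\mathsf A=1-\ba'\ba'^\dagger/\cN$, $\mathsf B^\dagger\mathsf B=1-\bb'\bb'^\dagger/\cN$ and $|\det\mathsf A|^2=1/\cN$. Conditionally, $U=\bb\ba^\dagger/\cN+U'$ with $U':\ba^\perp\to\bb^\perp$ circular. Therefore
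\[
r'^{-1}-U_{11}=\mathsf B^\dagger(Z-U')\mathsf A,\qquad Z=(r'\mathsf B^\dagger)^{-1}\mathsf A^\dagger .
\]
For $m=2$, rotate each channel by $SU(2)$ so that $\ba$ and $\bb$ have only spin-up components, and define $\mathsf A,\mathsf B,Z$ from these components. Self-duality forces $UJ\bar\bb=J\bar\ba$, and the rest of $U$ is circular of size $\ell$. In spin blocks,
\[
r'^{-1}-U_{11}=(\mathsf B^\dagger\oplus\mathsf A^T)(Z\oplus Z^T-U')(\mathsf A\oplus\bar{\mathsf B}).
\]
By \eqref{dual}, the conditional mean in \eqref{KR2} is in both cases proportional to
\begin{equation}\label{cond}
\cN^{-m}\int w\prod_a\det\big[1+\lambda_a+(1-\lambda_a)r'^2-2\ba'\ba'^\dagger/\cN\big]\,d\lambda ,
\end{equation}
where the determinants are ordinary ones of size $\ell$.

Take $|s|<1$ with $(1+|s|^2)/(1-|s|^2)=x$, and substitute $(1-R_j)|b_j|^2=(1-|s|^2)q_j$ for $j\ge1$. Each $q_j$ runs over the half-line on which $g_jq_j>0$. The constraint becomes $q:=\sum q_j=1$, and $2\cN=(1-|s|^2)(x+\sum g_jq_j)$. Since $4R_j/(1-R_j)^2=g_j^2-1$, the determinant in \eqref{cond} equals
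\[
\frac{\eta_a\prod_j(1-R_j)(g_j+\lambda_a)}{x+\sum g_jq_j},\qquad
\eta_a=(x+\lambda_a)q+(1-\lambda_a^2)\sum_j\frac{q_j}{g_j+\lambda_a}.
\]
On passing from $|s|^2$ to $x$, all powers of $1-|s|^2$ and $|1-R_j|$ cancel, and we get
\[
-T_+'(x)\propto\int\prod_j|q_j|^{m-1}dq_j\,\frac{\delta(q-1)}{(x+\sum g_jq_j)^{m\ell+m+1}}\int w\prod_a\Big(\eta_a\prod_j|g_j+\lambda_a|\Big)d\lambda .
\]
By homogeneity the fraction may be replaced by $q\,e^{-xq-\sum g_jq_j}$ on $q>0$. Since $\partial_x\eta_a=q$, integration in $x$ gives
\begin{equation}\label{Tplus}
T_+(x)=c_\ell\int_{q>0}\prod_j|q_j|^{m-1}e^{-(g_j+x)q_j}dq_j\int w\,\Theta\prod_{a,j}|g_j+\lambda_a|\,d\lambda,
\end{equation}
where $\Theta=\eta_1+1$ for $m=1$ and $\Theta=\eta_1\eta_2+\eta_1+\eta_2+2$ for $m=2$.

\medskip\noindent\emph{Removing the restriction $q>0$.}
Let $T_-$ be the same integral over $q<0$. Then $T_\pm$ is holomorphic for $\pm\Re x>-1$, grows at most polynomially in $\pm\Re x\ge0$, and tends to $0$ as $x\to\pm\infty$. In the common strip,
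\begin{equation}\label{T}
T(x):=T_++T_-=c_\ell\int w\,F_*\av{\Theta}d\lambda,\qquad F_*=\prod_{j=1}^\ell\frac{\prod_a(g_j+\lambda_a)}{(g_j+x)^m}.
\end{equation}
The average is taken with $q_j=t_j/(g_j+x)$, where the $t_j$ are independent Gamma variables of shape $m$. So $T$ is rational in $x$, with poles only at the points $-g_j$. Let $T^{\rm pp}$ be the sum of its principal parts at the poles in $(1,\infty)$. The function $T_+-T+T^{\rm pp}=T^{\rm pp}-T_-$ is entire, grows at most polynomially and vanishes at $-\infty$. Hence
\begin{equation}\label{WH}
T_+=T-T^{\rm pp}.
\end{equation}

If $g_1,\dots,g_\ell>1$, then $|s|<1$ almost surely and $T(1)=T_+(1)=1$. As $T(1)$ is rational in the $g_j$, it equals $1$ identically. This fixes $c_\ell$. At $x=g_j=1$ one has $\eta_a=\sum t_j$, so $\av\Theta$ equals $\ell+1$ for $m=1$ and $(2\ell+1)(2\ell+2)$ for $m=2$. By Selberg's integral, $\int wF_*$ is then $2/\av\Theta$ and $16/\av\Theta$ respectively. Thus $c_\ell=1/2$ for $m=1$ and $c_\ell=1/16$ for $m=2$.

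\medskip\noindent\emph{Comparison with $\Psi$.}
Close the contour in $\Psi$ to the right. The pole $\mu=x$ contributes
\[
\Psi_0=\int\frac{F_*\,d\lambda}{x-\lambda}\quad(m=1),\qquad
\Psi_0=-\frac18\int w\,Q\,\partial_x\frac{(x^2-1)F_*}{Q^2}\,d\lambda\quad(m=2),
\]
where $Q=(x-\lambda_1)(x-\lambda_2)$. An integration by parts in $\lambda$, carried out in Appendix A, shows that
\begin{equation}\label{idA}
-\tfrac12(x^2-1)\,\partial_x\Psi_0=T(x).
\end{equation}
The other poles contribute a function $\Psi_1$ that is rational in $x$, bounded at infinity, and singular only at the points $-g_j>1$. The same is true of $-\frac12(x^2-1)\partial_x\Psi_1$. Since $\Psi$ is analytic at these points, the last function must be $-T^{\rm pp}$ plus a constant. By \eqref{WH}, $\partial\Psi/\partial\log R_0$ is $T_+$ plus a constant, and as $x\to1$ it tends to $T(1)=1$. The right side of \eqref{slope} has the same two properties, so the derivatives coincide. This proves the Proposition for $\beta=2,4$.

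\subsection{\small Computations for orthogonal symmetry}\label{sec:orth}

For $\beta=1$ we vary all the mirrors at once. Let $\varphi(\theta)$ and $\psi(\theta)$ be the values of $\Phi$ and $\Psi$ at $e^{-\theta/2}r$. We show that $\varphi''=\psi''$.

\medskip\noindent\emph{The Kac--Rice integral.}
By \eqref{logplus}, $\varphi''$ is the mean counting measure of the numbers $\log|\zeta_j|^2$. Put $Z=r^{-1}$. We count the solutions of $U\ba=\zeta Z\ba$, where the unit vector $\ba$ is taken up to a phase and so ranges over a space of volume $\pi^{n-1}/(n-1)!$. It suffices to work at $\zeta=1$. Write
\[
\bb=Z\ba,\qquad q=|\bb|^2-|\ba|^2,\qquad\sigma=\ba^T\bb,\qquad\tau=\sqrt{1-|\sigma|^2}.
\]
On $q=0$ the number $\tau$ is bounded away from $0$, because $\tau=0$ would force a singular value of $Z$ to equal $1$. In the COE, the squared modulus of a diagonal entry has the Beta law with parameters $1$ and $(n-1)/2$. By invariance, the density of $U\ba$ at $\bb$ is therefore $\frac{(n-1)!}{2\pi^n}\tau^{1-n}\delta(q)$. The Jacobian is $|\sigma D|^2$, where $D$ is the determinant of the bilinear form $Z-U$ on $\ba^\perp$. Thus
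\begin{equation}\label{KR1}
\varphi''(0)=\frac12\int\delta(q)\,\tau^{1-n}|\sigma|^2\av{|D|^2\ \big|\ U\ba=\bb}\,d\hat\ba ,
\end{equation}
where $d\hat\ba$ is the uniform probability on the unit sphere. The measure $\varphi''$ is absolutely continuous, being the image of a density on the sphere under $\ba\mapsto-\log|Z\ba|^2$. (For general $\zeta$, solutions with $\tau=0$ require $U$ to have a basis vector as an eigenvector, which has probability zero.)

\medskip\noindent\emph{The conditional mean.}
A unitary congruence brings the data to the form $\ba={\bf e}_1$, $\bb=\sigma{\bf e}_1+\tau{\bf e}_2$,
\[
Z=\begin{pmatrix}\sigma&\tau&0\\ \tau&z&{\bf c}^T\\0&{\bf c}&Z_1\end{pmatrix},\qquad
U=\begin{pmatrix}\sigma&\tau&0\\ \tau&-\bar\sigma&0\\0&0&U'\end{pmatrix},
\]
with $U'$ in the COE of size $n-2$. Put $z'=z+\bar\sigma$; by continuity we may assume $z'\ne0$. Then $D=z'\det(Z'-U')$ with $Z'=Z_1-{\bf c}{\bf c}^T/z'$.

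Let $Y=Z^\dagger Z-1$ and $Y'=Z'^\dagger Z'-1$. The first row of $Y$ is $(0,\tau z',\tau{\bf c}^T)$. It annihilates $\tilde{\bf x}=(0,-{\bf c}^T{\bf x}/z',{\bf x})$, and direct multiplication gives $\tilde{\bf x}^\dagger Y\tilde{\bf x}={\bf x}^\dagger Y'{\bf x}$. So $Y'$ is the Schur complement of the upper $2\times2$ block of $Y$. It follows that $\det Y=-\tau^2|z'|^2\det Y'$, and that $1+2Y'^{-1}$ is the lower block of $\hat g=1+2Y^{-1}$, a matrix with eigenvalues $g_j$. Formula \eqref{dual} and Jacobi's identity for complementary minors now give
\begin{equation}\label{D}
\av{|D|^2\ \big|\ U\ba=\bb}=-\frac{n(n+1)}{2^{n+1}\tau^4}\int_{-1}^1(1-\lambda^2)\det\big[Y(\hat g+\lambda)\big]\,\Lambda\,d\lambda ,
\end{equation}
where $\Lambda$ is the determinant of the $2\times2$ matrix $(\ba,\bar\bb)^\dagger(\hat g+\lambda)^{-1}(\ba,\bar\bb)$.

Return to the basis in which $Z$ is diagonal. Put $\kappa_j=|b_j|^2+|a_j|^2$, $q_j=|b_j|^2-|a_j|^2$ and $\sigma_j=a_jb_j$. By the Cauchy--Binet formula,
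\begin{equation}\label{Lambda}
\Lambda=\frac12\sum_{i<j}\frac{\kappa_i\kappa_j-q_iq_j-4\Re\sigma_i\bar\sigma_j}{(g_i+\lambda)(g_j+\lambda)} .
\end{equation}

\medskip\noindent\emph{Passage to Gaussian integrals.}
Let $\kappa=\sum\kappa_j$, $\varrho=\sqrt{\kappa^2-4|\sigma|^2}$ and ${\cal E}=t\kappa+2\sqrt{t^2-1}\Re\sigma$. After averaging over a common phase of $\ba$, the integral $\int_1^\infty e^{-{\cal E}}dt$ becomes a Lorentz-invariant integral over a hyperboloid, equal to $e^{-\varrho}/\varrho$. A factor $t^2$ is produced by $\partial_\kappa^2$. With the same averaging, therefore,
\[
\int_0^\infty\xi^nd\xi\int_1^\infty\big[(n-2)t^2-n\big]e^{-\xi{\cal E}}dt=4(n+1)(n-1)!\,\frac{|\sigma|^2}{\varrho^{\,n+3}} .
\]
In \eqref{KR1} we have $\varrho=2\tau$. Treating $\xi$ as $|\ba|^2$, we turn \eqref{KR1} and \eqref{D} into the absolutely convergent integral
\begin{equation}\label{gauss}
\varphi''(0)=-\frac n2\int_{-1}^1(1-\lambda^2)\det\big[Y(\hat g+\lambda)\big]d\lambda\int_1^\infty\big[(n-2)t^2-n\big]dt\int_{\mathbb C^n}\delta(q)\,\Lambda\,e^{-{\cal E}}\frac{d\ba}{\pi^n}.
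\end{equation}

Insert $\delta(q)=\int e^{-i\omega q}d\omega/2\pi$; the resulting integrand decays like $|\omega|^{-n}$. Write $t=\cosh\chi$ with $\chi\ge0$, $\omega=\sinh\chi'$, and introduce
\[
\mu_{1,2}=i\sinh(\chi'\mp\chi),\qquad s_b=\sqrt{1-\mu_b^2},\qquad C=\mu_1\mu_2+s_1s_2 .
\]
Then $s_1s_2=t^2+\omega^2$, $C=2t^2-1$, $dt\,d\omega=i(\mu_2-\mu_1)d\mu_1d\mu_2/(4s_1s_2)$, and
\[
\Pi_j:=(tg_j+i\omega)^2-(t^2-1)(g_j^2-1)=(g_j+\mu_1)(g_j+\mu_2).
\]
The Gaussian weight $e^{-{\cal E}-i\omega q}d\ba/\pi^n$ factorizes over $j$. Its total mass, multiplied by $\det[Y(\hat g+\lambda)]$, is $F$: the squares of the two expressions agree, both are continuous and nonzero, and both are positive at $\omega=0$. The normalized means of $\kappa_j$, $q_j$, $2\Re\sigma_j$ and $\Im\sigma_j$ are
\[
\frac{g_j(tg_j+i\omega)}{\Pi_j},\qquad\frac{tg_j+i\omega}{\Pi_j},\qquad-\frac{\sqrt{t^2-1}\,(g_j^2-1)}{\Pi_j},\qquad0 .
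\]
Substituting them into \eqref{Lambda} gives
\begin{equation}\label{meanL}
4\av\Lambda=\sum_{i<j}\frac1{(g_i+\lambda)(g_j+\lambda)}\left[\frac{g_i^2-1}{\Pi_i}+\frac{g_j^2-1}{\Pi_j}+s_1s_2\frac{(g_i-g_j)^2}{\Pi_i\Pi_j}\right].
\end{equation}
These sums are derivatives of $F$. With $\partial_b=\partial/\partial\mu_b$, put
\[
G_b=\frac{\partial_\lambda F+2\partial_bF}{\mu_b-\lambda}=F\sum_j\frac1{(g_j+\lambda)(g_j+\mu_b)},\qquad
\tilde G_b=s_b^2G_b+(\mu_b+\lambda)\partial_\lambda F .
\]
Then
\begin{align*}
\tilde G_2-\tilde G_1&=(\mu_2-\mu_1)F\sum_j\frac{g_j^2-1}{(g_j+\lambda)\Pi_j},\\
2(\partial_1G_2-\partial_2G_1)&=(\mu_2-\mu_1)F\sum_{i<j}\frac{(g_i-g_j)^2}{(g_i+\lambda)(g_j+\lambda)\Pi_i\Pi_j}.
\end{align*}
The $\lambda$-derivative of the first line accounts for the first two terms of \eqref{meanL}. Since $n[(n-2)t^2-n]=\frac{n^2}2(C-1)-n(C+1)$, formula \eqref{gauss} becomes
\begin{equation}\label{phiI}
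\varphi''(0)=-\frac{i}{64\pi}\Big(\frac{n^2}2I_{-1}-nI_1\Big),
\end{equation}
\begin{equation}\label{I}
I_\varepsilon=\int_{-1}^1(1-\lambda^2)d\lambda\iint\limits_{\Im\mu_1<\Im\mu_2}(C+\varepsilon)\left[\frac{\partial_\lambda(\tilde G_2-\tilde G_1)}{s_1s_2}+2(\partial_1G_2-\partial_2G_1)\right]d\mu_1d\mu_2 .
\end{equation}
The integrand is holomorphic for $|\Re\mu_b|<1$, and $F$ decays like $|\mu_1\mu_2|^{-n/2}$. So a simultaneous shift of the two contours leaves $I_\varepsilon$ unchanged. Because $|s_b|\ge|\Im\mu_b|^{1/2}$, dominated convergence lets us shift them all the way to $1+i\mathbb R$.

\medskip\noindent\emph{Comparison with $\Psi$.}
Let $A=\mu_1+\mu_2-2\lambda$ and $\cV=(\lambda^2-1)\partial_\lambda+\sum_b(\mu_b^2-1)\partial_b$. In Appendix B we integrate by parts and find
\begin{equation}\label{idB}
I_{-1}=8\pi i\int A^2F\,d\Omega_1,\qquad I_1=8\pi i\int(\cV A)F\,d\Omega_1,
\end{equation}
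\begin{equation}\label{idV}
\int\cV(AF)\,d\Omega_1=\int\cV(\partial_\theta F)\,d\Omega_1=0 .
\end{equation}
From $\partial_\theta g_j=-\frac12(g_j^2-1)$ we get $\partial_\theta F=-\frac12(\cV+nA/2)F$. Hence
\[
\psi''(0)=-\frac n4\int A\,\partial_\theta F\,d\Omega_1=\frac1{16}\int\big(n^2A^2-2n\,\cV A\big)F\,d\Omega_1=\varphi''(0).
\]

The same holds at every $\theta$ for which no $h_j$ vanishes. Moreover $\psi$ is $C^2$ on the whole line. Indeed at most one $h_j$ vanishes at a time, the remaining factors supply decay at infinity, and $\partial_\theta F$ and $\partial^2_\theta F$ vanish at $d=0$. So $\varphi-\psi$ is affine in $\theta$. As $\theta\to+\infty$ it tends to the value of $\Phi-\Psi$ at $r=0$. Thus $\Phi-\Psi$ does not depend on $r$, and it vanishes at $r=1$. This completes the proof of the Proposition.

\subsection{\small The density of eigenvalues}\label{sec:final}

The reflection matrix of the attached medium is the contraction
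\[
r_\Sigma=(E/2-i\pi\nu-\Sigma)(E/2+i\pi\nu-\Sigma)^{-1}.
\]
Let $h_1^\Sigma,\dots,h_L^\Sigma\in[0,1]$ be formed from its singular values as in the Proposition. Define the OPF and the channel variables by
\begin{equation}\label{OPF}
\cF(\lambda,\mu)=e^{\,y\left(\sum_a\lambda_a-\frac\beta2\sum_b\mu_b\right)}\Big\langle\prod_{j=1}^Lf(h_j^\Sigma)\Big\rangle,\qquad
x_c=\frac{(u-\gamma_cE/2)^2+v^2+(\pi\nu\gamma_c)^2}{2\pi\nu\gamma_c\,v}.
\end{equation}
For $v>0$ one has $x_c>1$, except when $u-iv$ equals $k_c=\gamma_c(E/2-i\pi\nu)$.

\begin{theorem}
Let $\beta\in\{1,2,4\}$, $|E|<2$ and $y>0$, and let $M,L,\gamma_c,\Sigma$ be as in the Introduction. As $N\to\infty$, the matrix \eqref{K} converges in law. The mean counting measure of the eigenvalues $u-iv$ of the limit is absolutely continuous and is carried by $v>0$. Away from the points $k_c$ its density is
\begin{equation}\label{main}
\rho_M(u,v)=\frac1{4\pi}\left(\frac{\partial^2}{\partial u^2}+\frac{\partial^2}{\partial v^2}\right)\Psi^{(\beta)},\qquad
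\Psi^{(\beta)}=\int\left[\cF(\lambda,\mu)\prod_{c=1}^M\frac{\prod_a(x_c-\lambda_a)}{\prod_b(x_c-\mu_b)^{\beta/2}}-1\right]d\Omega_\beta ,
\end{equation}
where $d\Omega_\beta$ is given by \eqref{measure} and the integral converges absolutely.
\end{theorem}

\begin{proof}
Along with the Gaussian ensemble consider the Lorentzian one,
\[
H=E/2+\pi\nu X,\qquad X=i(U+1)(U-1)^{-1},
\]
with $U$ circular of size $N$. We first show that the two give the same limit of ${\bf K}_N$, by an argument of the kind used in \cite{AW}.

Both ensembles are invariant, so we may take the columns of $W$ and $V$ along the first $M+L$ basis vectors. Let $\cG_N$ be the corresponding corner of $(E+i\alpha-H)^{-1}$. Let $E_j$ be the eigenvalues of $H$ and $e_j=N\nu(E_j-E)$. In law,
\[
\cG_N=S_N^{-1/2}\Big(\nu\sum_j\frac{\xi_j\xi_j^\dagger}{iy/2\pi-e_j}\Big)S_N^{-1/2},\qquad S_N=\frac1N\sum_j\xi_j\xi_j^\dagger\to1 .
\]
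Here the $\xi_j$ are independent real, complex or quaternion Gaussian vectors with $\langle\xi_j\xi_j^\dagger\rangle=1$, independent of the $e_j$.

In both ensembles the $e_j$ converge to the same sine process of index $\beta$ and density one \cite{Forrester}. The number of $e_j$ between $0$ and $e$ differs from the value computed from the semicircle or Cauchy density by $O(\sqrt{\log(2+|e|)})$ in $L^2$, uniformly in $N$ \cite[Theorems 1 and 7]{NV}. These two densities have the same Stieltjes transform $E/2-i\pi\nu$ at $E+i0$. Consider the terms with $|e_j|>e_*$. By summation by parts, their mean over the $\xi_j$ is $E/2+O(\sqrt{\log e_*}/e_*)+o(1)$ in $L^1$, as $N\to\infty$. Their variance over the $\xi_j$ has expectation $O(1/e_*)$. Hence in both ensembles $\cG_N$ converges in law to
\[
\cG=\frac E2+\nu\lim_{e_*\to\infty}\sum_{|e_j|\le e_*}\frac{\xi_j\xi_j^\dagger}{iy/2\pi-e_j},
\]
where the limit exists in probability by the same estimates. Almost surely $\Im\cG<0$.

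Up to the factors $\sqrt{\gamma_c}$ on both sides, ${\bf K}_N$ is the upper $M\times M$ block of $(\cG_N^{-1}-0\oplus\Sigma)^{-1}$. This expression is continuous on $\Im\cG<0$. So ${\bf K}_N$ converges in law to
\[
{\bf K}=\gamma^{1/2}\big[\cG_{11}+\cG_{12}\Sigma(1-\cG_{22}\Sigma)^{-1}\cG_{21}\big]\gamma^{1/2},\qquad\gamma={\rm diag}(\gamma_c),
\]
and $\Im{\bf K}<0$. No fixed $k$ is an eigenvalue of ${\bf K}$ with positive probability. Indeed, condition on everything except $M$ of the vectors $\xi_j$. Then $\det(k-{\bf K})$ is real-analytic in these vectors, and it is nonzero when they are large multiples of the first $M$ basis vectors.

It remains to find the density on a compact subset of $v>0$ that avoids the $k_c$. We use the Lorentzian ensemble. For $k=u-iv$ put
\[
B(k)=\frac{E/2+i\alpha-V\Sigma V^\dagger-WW^\dagger/k}{\pi\nu},\qquad r(k)=(B-i)(B+i)^{-1}.
\]
For large $N$ the matrix $B+i$ is invertible on our compact set, and $r(k)$ is bounded there. We have
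\[
\det(k-{\bf K}_N)=k^M\frac{\det(B(k)-X)}{\det(B(\infty)-X)},\qquad 1-rU=2i(B+i)^{-1}(X-B)(X-i)^{-1}.
\]
So $\log|\det(k-{\bf K}_N)|^2$ and $\log|\det(1-r(k)U)|^2$ differ by a harmonic function of $k$. The second is bounded above and has nonnegative mean, hence is integrable. By Fubini's theorem the mean counting measure of the eigenvalues is $\frac1{4\pi}(\partial_u^2+\partial_v^2)\av{\Phi(r(k))}_\Sigma$ in the sense of distributions.

Now apply the Proposition. A scalar block $B$ gives $h=2\Im B/(1+|B|^2)$. Thus $M$ of the numbers $h_j$ tend to $-1/x_c$, another $L$ lie in $[0,1]$ and tend to $h_j^\Sigma$, and the remaining $N-M-L$ equal $y/(N(1+\alpha^2))$. The product of the last $N-M-L$ channel factors tends to the exponential in \eqref{OPF}. The bound \eqref{bound} holds uniformly in $N$, $k$ and $\Sigma$. Hence $\av{\Phi(r(k))}_\Sigma\to\Psi^{(\beta)}$ boundedly. The limit is smooth on our set, and \eqref{main} follows.
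\end{proof}

We add three remarks on how to evaluate \eqref{main}.

\medskip\noindent{\bf Remark 1.}
The OPF is bounded and holomorphic for $\Re\mu_b\ge1$. For $\beta=2,4$ the $\mu$-integral is therefore a sum of residues. For $\beta=2$ and distinct $x_c$,
\[
\Psi^{(2)}=\sum_{c=1}^M\int_{-1}^1\frac{\cF(\lambda,x_c)}{x_c-\lambda}\prod_{b\ne c}\frac{x_b-\lambda}{x_b-x_c}\,d\lambda .
\]
For equivalent channels all $x_c$ equal $x$, the Laplacian acts as $v^{-2}\partial_x(x^2-1)\partial_x$, and
\begin{align}
\Psi^{(2)}&=\frac{(-1)^{M-1}}{(M-1)!}\int_{-1}^1(x-\lambda)^M\,\partial_x^{M-1}\frac{\cF(\lambda,x)}{(x-\lambda)^2}\,d\lambda,\label{eq2}\\
\Psi^{(4)}&=-\frac1{8\,(2M-1)!}\iint_{[-1,1]^2}w\,Q^M\,\partial_x^{2M-1}\frac{(x^2-1)\cF(\lambda_1,\lambda_2,x)}{Q^2}\,d\lambda_1d\lambda_2,\label{eq4}
\end{align}
with $Q=(x-\lambda_1)(x-\lambda_2)$. Equation \eqref{eq2} gives the main formula of \cite{F}, and \eqref{eq4} is its symplectic counterpart.

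\medskip\noindent{\bf Remark 2.}
For $\beta=1$ the contours can be folded onto $[1,\infty)$, as in \cite{SFT}. Let $1=x_0<x_1<\dots<x_M<x_{M+1}=\infty$. At fixed $\lambda<1$, write $|\mu_1-\mu_2|dp_1dp_2=i(\mu_2-\mu_1)d\mu_1d\mu_2$ on $p_1<p_2$, and deform the path. On $(x_j,x_{j+1})$ the square roots and the orientation give the factor $i^{j+1}$ on the upper side and $(-1)^ji^{j+1}$ on the lower side. For real $\mu<\mu'$ in the $j$th and $k$th intervals, the four choices of sides add up to
\[
i^{j+k+2}\big(1+(-1)^j\big)\big(1-(-1)^k\big)(\mu'-\mu).
\]
The term $-1$ in \eqref{main} has only $j=k=0$ and drops out. We obtain
\begin{multline}\label{real}
\Psi^{(1)}=\frac1\pi\sum_{\substack{0\le j<k\le M\\ j\ {\rm even},\ k\ {\rm odd}}}(-1)^{\frac{j+k-1}2}\int_{-1}^1d\lambda\int_{x_j}^{x_{j+1}}d\mu\int_{x_k}^{x_{k+1}}d\mu'\\
\times\frac{(1-\lambda^2)(\mu'-\mu)\,\cF(\lambda,\mu,\mu')}{\sqrt{(\mu^2-1)(\mu'^2-1)}\,(\mu-\lambda)^2(\mu'-\lambda)^2}\prod_{c=1}^M\frac{x_c-\lambda}{\sqrt{|x_c-\mu||x_c-\mu'|}} .
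\end{multline}
For two equivalent channels the limit $x_2\to x_1=x$ gives
\begin{equation}\label{two}
\Psi^{(1)}=\frac1{\sqrt{x^2-1}}\int_{-1}^1(1-\lambda^2)\,d\lambda\int_1^x\frac{\cF(\lambda,\mu,x)\,d\mu}{\sqrt{\mu^2-1}\,(\mu-\lambda)^2}.
\end{equation}

For $\beta=2$, Remark 2 of \cite{F} obtains the density by a short rule: keep the non-compact variable on $[1,\infty)$, give $x_c$ an infinitesimal imaginary part, and take the imaginary part of the channel factor. Transferred directly to the orthogonal weight, this rule produces \eqref{real} with \emph{all} pairs $j<k$ of opposite parity. For $M=1$ there is no difference. For two equivalent channels it replaces $\int_1^x$ in \eqref{two} by $\int_1^x-\int_x^\infty$. The extra term grows like $(x-1)^{-1/2}$ as $x\to1$. It is therefore not harmonic, since harmonic functions of $x$ alone are affine in $\log\frac{x-1}{x+1}$. So the rule gives a wrong density in this case.

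\medskip\noindent{\bf Remark 3.}
For $L=0$ the OPF is the exponential in \eqref{OPF}, and the formulas above are fully explicit. This is the zero-dimensional case of \cite{F}. A medium with Anderson localization is obtained by attaching a semi-infinite absorbing wire with $L$ modes. In the isotropic model of such a wire, the reflection eigenvalues $R_j$ are such that the numbers $n_j=R_j/(1-R_j)$ form a Laguerre ensemble \cite{BPB,BC}. Since $1/h_j^\Sigma=1+2n_j$, the average in \eqref{OPF} is then a ratio of powers of characteristic polynomials of that ensemble, in each of the three classes. We do not treat leads attached directly to a disordered sample, for which the $\sigma$-model mapping would itself need a proof.

\medskip
To summarize, the single formula \eqref{main} gives the mean density of the complex eigenvalues of \eqref{K} for $\beta=1,2,4$ and arbitrary couplings. Correlations between different eigenvalues are not determined by this calculation.

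\section*{\small Appendix A: proof of \eqref{idA}}

We write $F$ for $F_*$, denote its derivatives in $x$ and $\lambda_i$ by $F_x$ and $F_i$, and let $\simeq$ mean equality after integration against $w\,d\lambda$. Put
\[
o=x^2-1,\qquad l_i=1-\lambda_i^2,\qquad d_i=x-\lambda_i,\qquad q^{(i)}=\sum_j\frac{t_j}{g_j+\lambda_i}.
\]
Partial fractions give $\eta_i=(oq+l_iq^{(i)})/d_i$. We also use $l_i/d_i=x+\lambda_i-o/d_i$. The first moments are $F\av q=-F_x$ and $F\langle q^{(i)}\rangle=mF_i$.

For $m=1$,
\[
F\av\Theta=\frac{-oF_x+l_1F_1}{d_1}+F\simeq-\frac{oF_x}{d_1}+\frac{oF}{d_1^2}=-o\,\partial_x\frac F{d_1}.
\]
With $c_\ell=1/2$ this is \eqref{idA}.

For $m=2$ the $t_j$ have mean and variance $2$, so
\[
F\langle q^2\rangle=F_{xx},\qquad F\langle q\,q^{(i)}\rangle=-2F_{xi}+\frac{2F_i+F_x}{d_i},\qquad F\langle q^{(1)}q^{(2)}\rangle=4\,{\cal C}F,
\]
where ${\cal C}F=F_{12}-(F_1-F_2)/(2(\lambda_1-\lambda_2))$. Put $Q'=d_1+d_2$, $a=o/Q$, $b=xQ'/Q$ and $c=oQ'^2/Q^2$. Then $\sum_il_i/d_i=4x-Q'-aQ'$, and
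\begin{multline}\label{six}
F\av\Theta=oaF_{xx}+a(4x-2Q'-aQ')F_x+2F\\
-2a\sum_il_iF_{xi}+2(1+a)\sum_i\frac{l_iF_i}{d_i}+\frac{4l_1l_2}Q\,{\cal C}F .
\end{multline}
Integration by parts gives two rules. The first is
\[
\sum_il_i\phi_i\,\partial_{\lambda_i}G\simeq-G\Big[\sum_i(l_i\partial_{\lambda_i}\phi_i-\lambda_i\phi_i)+\frac{l_1\phi_1-l_2\phi_2}{\lambda_1-\lambda_2}\Big].
\]
The second uses the symmetry of ${\cal C}$ with respect to $|\lambda_1-\lambda_2|d\lambda$:
\[
\frac{4l_1l_2}Q\,{\cal C}F\simeq4F\sqrt{l_1l_2}\;{\cal C}\frac{\sqrt{l_1l_2}}Q
=F\Big[\frac{4(1-x\lambda_1)(1-x\lambda_2)-2l_1l_2}{Q^2}+\frac{2(1+\lambda_1\lambda_2)}Q\Big].
\]
The boundary terms vanish because of the factors $\sqrt{l_i}$ and $\lambda_1-\lambda_2$. By these rules the three terms in the second line of \eqref{six} become, in order,
\[
2a(1-a)Q'F_x,\qquad(4ac+2c-6a^2-6ab-2b-2)F,\qquad(2a^2+2a+2b-2c)F .
\]
Adding up,
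\[
F\av\Theta\simeq oaF_{xx}+a(4x-3aQ')F_x+(2a-6ab-4a^2+4ac)F=o\,\partial_x\Big[Q\,\partial_x\frac{oF}{Q^2}\Big].
\]
With $c_\ell=1/16$ this is \eqref{idA}.

\section*{\small Appendix B: proof of \eqref{idB} and \eqref{idV}}

Both contours are now $1+i\mathbb R$. Put $X_b=1/(\mu_b-\lambda)$ and $S=\mu_2s_1-\mu_1s_2$. Then
\[
s_1\partial_1C=S,\qquad s_1\partial_1S=-C,\qquad s_1\partial_1s_1=-\mu_1,\qquad Ss_1=\mu_2-\mu_1C .
\]
The function $S$ changes sign under $1\leftrightarrow2$. On the diagonal $\mu_1=\mu_2=\mu$ one has $C=1$ and $S=0$.

In \eqref{I} move $\partial_\lambda$ onto $1-\lambda^2$, and $\partial_b$ onto $C+\varepsilon$. Since $\tilde G_b=X_b[(1-\lambda^2)\partial_\lambda F+2s_b^2\partial_bF]$, the result is
\begin{multline}\label{B1}
I_\varepsilon=4(1+\varepsilon)\iint(1-\lambda^2)\,G_1\big|_{\rm diag}\,d\lambda\,d\mu\\
-2\iiint\big[P\,\partial_\lambda F+\tilde P\,s_1\partial_1F-(1\leftrightarrow2)\big]\frac{d\lambda\,d\mu_1d\mu_2}{s_1s_2},
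\end{multline}
where the triple integral is over $\Im\mu_1<\Im\mu_2$, and
\[
P=(1-\lambda^2)\big[(\mu_2+\varepsilon\lambda)X_1-C\big],\qquad\tilde P=2X_1\big[\lambda(C+\varepsilon)s_1+(1-\lambda^2)S\big].
\]

We integrate by parts once more. This is legitimate for the following reasons. At fixed $\lambda<1$ the function $\tilde P$ is absolutely continuous in $\mu_1$. At fixed $\mu_b\ne1$ the function $P$ is smooth in $\lambda$ and vanishes at $\lambda=\pm1$. Since $(1-\lambda^2)X_b$ and $s_b^2X_b$ are locally bounded, every term that occurs is locally $O((|X_1|+|X_2|)/|s_1s_2|)$, which is integrable. At infinity the decay of $F$ suffices, as $n\ge20$.

The diagonal terms cancel. On the diagonal $G_1=X_1(\partial_\lambda+\partial_\mu)[F(\lambda,\mu,\mu)]$, and $\partial_\lambda+\partial_\mu$ annihilates $X_1$. So the first line of \eqref{B1} equals $8(1+\varepsilon)\iint\lambda X_1F\,d\lambda\,d\mu$. On the other hand $\tilde P/s_2=2(1+\varepsilon)\lambda X_1$ on the diagonal. The two boundary terms from the second line therefore each equal $-4(1+\varepsilon)\iint\lambda X_1F\,d\lambda\,d\mu$.

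In the interior, using $s_1^2X_1=(1-\lambda^2)X_1-\mu_1-\lambda$, we find
\begin{align*}
\partial_\lambda P&=-2\lambda\big[(\mu_2+\varepsilon\lambda)X_1-C\big]+(1-\lambda^2)\big[\varepsilon X_1+(\mu_2+\varepsilon\lambda)X_1^2\big],\\
s_1\partial_1\tilde P&=2\lambda\big[(\mu_2+\varepsilon\lambda)X_1-C\big]-2(1-\lambda^2)(\mu_2+\varepsilon\lambda)X_1^2 .
\end{align*}
The sum is $(1-\lambda^2)X_1^2[\varepsilon(\mu_1-2\lambda)-\mu_2]$. Subtracting its image under $1\leftrightarrow2$ gives
\[
I_\varepsilon=-2\iiint{\cal J}A_\varepsilon F\,d\lambda\,d\mu_1d\mu_2,\qquad{\cal J}=\frac{(1-\lambda^2)(\mu_2-\mu_1)X_1^2X_2^2}{s_1s_2},
\]
with $A_{-1}=A^2$ and $A_1=\mu_1^2+\mu_2^2-2\lambda^2=\cV A$. For any $\phi$ symmetric in $\mu_1,\mu_2$ one has $\int\phi\,d\Omega_1=\frac i{4\pi}\iiint{\cal J}\phi$. This proves \eqref{idB}.

For \eqref{idV}, the vector field ${\cal J}\cV$ has zero divergence. Indeed, its divergence divided by ${\cal J}$ is
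\[
4\lambda+2(\mu_1+\mu_2)+2\sum_b(\lambda^2-\mu_b^2)X_b=0 .
\]
Its flux vanishes at $\lambda=\pm1$ and on the diagonal. The functions $\phi=AF$ and $\phi=\partial_\theta F$ are smooth, vanish at $d=0$ and decay at infinity. Each of the three terms of the divergence of $\phi{\cal J}\cV$ is therefore bounded locally by a multiple of \eqref{major}. Integrating each term in its own variable first gives \eqref{idV}.

\end{document}
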